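# Node Masses and the Optimal Worst-Case Convergence Exponents of Graph Neural Differential Equations on {0,1}-Valued Graphons

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a $\{0,1\}$-valued graphon whose support boundary has upper box-counting dimension $b\in[1,2)$. For Lipschitz initial features, convolutional Graph Neural Differential Equations (GNDEs) on its uniform $n$-node discretizations are known to converge to the graphon limit with exponent $1-b/2$, up to an arbitrarily small loss. We determine how far a better choice of graphs can improve this exponent in the worst case. If the nodes have equal mass, no choice of edges, labelling or retrained weights improves it. If the nodes may have unequal masses, the optimal exponent is
$$\gamma(b)=\frac{2-b}{\max\{1,\,2b-2\}} .$$
It is twice the known exponent for $b\le 3/2$ and has a phase transition at $b=3/2$. It is attained by simple graphs with node masses that do not depend on the network. For each $b$, a single graphon and a single initial feature give both lower bounds for almost every time-independent network with at least two filter taps, provided the activation is $C^2$ near zero with nonzero slope there. ReLU networks with almost every choice of nonnegative weights are also covered.

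## 1 Introduction

Graph Neural Differential Equations (GNDEs) let node features evolve along a vector field given by a graph neural network (Poli et al., 2019). Their weights do not depend on the number of nodes, so a small graph can stand in for a large one. The paper *Graphon Neural Differential Equations and Transferabilty of Graph Neural Differential Equations*, cited below as [GN], measures the cost of this substitution by comparing both graphs with a continuum equation, the Graphon-NDE.

For a $\{0,1\}$-valued graphon, Theorem 3.3 of [GN] bounds the error by $\mathcal O(n^{-(1-(b+\epsilon)/2)})$, where $b$ is the upper box-counting dimension of the boundary of the support. That paper leaves open whether the bound is optimal. Since the small graph is often ours to design, we ask a broader question: *what is the best rate that any $n$-node graphs can achieve, given $b$?*

The answer depends on whether all nodes must represent the same share of the population. With equal masses, the exponent $1-b/2$ is optimal over all graphs. With unequal masses, it can be improved for every $b\in[1,2)$, and we find the exact worst-case exponent. In terms of size, about $m^{\max\{1/2,\,b-1\}}$ nodes with masses deliver the accuracy that [GN] guarantees with $m$ nodes. No smaller power of $m$ suffices in general.

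Throughout, the error is measured as in [GN], in $L^2$ over the nodes and uniformly in time. Each point of the continuum is represented by the same node for the whole trajectory.

## Related Work

The exponent $1-b/2$ goes back to Medvedev (2014, Theorem 4.1), who proved it for the nonlinear heat equation. It was carried over to GNDEs in [GN] and in Yan, Kulick & Tang (2025). To our knowledge it is the best previous bound for this class. These proofs pass through the $L^2$ error of the kernel on a uniform grid, as do the refinements by moduli of continuity in Kaliuzhnyi-Verbovetskyi & Medvedev (2022). Medvedev (2026) observes that the upper bound suggests arbitrarily slow convergence as $b\to2$. Yan, Wang & Tang (2026) treat sparse random graphs under a piecewise Lipschitz assumption. We know of no matching lower bound in terms of $b$, and of no earlier appearance of the threshold $3/2$.

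Several of our tools are borrowed. Node-weighted quotients are standard in graph limit theory (Lovász, 2012). Lovász & Szegedy (2010) relate regularity partitions to the distance between neighborhoods. Our bisection rule follows the adaptive method of Birman & Solomyak (1967), and our rounding step uses the theorem of Kyng, Luh & Song (2020). Graphs whose vertices are indexed by words are a familiar obstruction to small regularity partitions (Conlon & Fox, 2012). Our lower bound also uses an annihilating polynomial, as in Prony's method, and a packing argument of the kind used in quantization theory (Graf & Luschgy, 2000).

## 2 Notation and Preliminary Concepts

Let $I=[0,1]$ and $[n]=\{1,\dots,n\}$. We write $|P|$ for the measure of a set, $\chi_P$ for its indicator, $|x|$ for the Euclidean norm, and $\mathbf e_i$ for the standard basis vectors. A *graphon* is a symmetric Borel function $\mathbf W:I^2\to I$. Its operator is $T_{\mathbf W}f(u)=\int_I\mathbf W(u,v)f(v)\,dv$.

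For a $\{0,1\}$-valued graphon, let $\mathbf W^+=\{\mathbf W=1\}$. Let $\mathcal N(m)$ count the closed squares of the $m\times m$ grid on $I^2$ that meet $\partial\mathbf W^+$. Then
$$\overline{\dim}_{\rm B}(\partial \mathbf W^+)=\limsup_{m\to\infty}\frac{\log\mathcal N(m)}{\log m}.$$

### 2.1 Graphon Neural Differential Equations

A network with $L$ layers, $F$ features and $K$ taps has weights $H_{\ell k}(t)\in\mathbb R^{F\times F}$. It maps $\mathbf Z_0:I\to\mathbb R^F$ to $\Phi(\mathbf W;\mathbf Z_0;\mathbf H(t))=\mathbf Z_L$, where
$$\mathbf Z_\ell=\rho\Big(\sum_{k=0}^{K-1}H_{\ell k}(t)\,T_{\mathbf W}^k\mathbf Z_{\ell-1}\Big),\qquad \ell\in[L].$$
Both $\rho$ and $T_{\mathbf W}$ act componentwise. The Graphon-NDE is
$$\partial_t\mathbf X=\Phi(\mathbf W;\mathbf X;\mathbf H(t)),\qquad \mathbf X(\cdot,0)=\mathbf G,\qquad t\in[0,T].\tag{1}$$
We use the following assumptions.

- **AS0.** The weights are continuous in $t$, with entries bounded in absolute value by $B$.
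- **AS1.** The activation $\rho$ is 1-Lipschitz and $\rho(0)=0$.
- **AS2.** The initial feature $\mathbf G$ is Lipschitz.

By Picard's theorem, (1) has a unique solution in the space of bounded Borel functions with the supremum norm. Errors are measured by
$$\|\mathbf X\|_T=\sup_{0\le t\le T}\|\mathbf X(\cdot,t)\|_{L^2(I;\mathbb R^F)}.$$

### 2.2 Graphs with Node Masses

Let the nodes of a graph with adjacency matrix $A$ correspond to the cells of a partition $P_1,\dots,P_n$ of $I$. Node $i$ has *mass* $\mu_i=|P_i|$. The GNDE on this graph is (1) with $T_{\mathbf W}$ replaced by the shift operator
$$S=A\operatorname{diag}(\mu_1,\dots,\mu_n),$$
started from the averages of $\mathbf G$ over the cells. Equal masses give the operator $A/n$ of [GN]. The graph is *simple* if $A$ has entries in $\{0,1\}$ and zero diagonal.

We identify the solution with the function $\mathbf X_n$ that equals the state of node $i$ on $P_i$. This function solves (1) for the graphon $\mathbf U=\sum_{i,j}A_{ij}\chi_{P_i\times P_j}$ and the averaged initial feature.

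## 3 Optimal Convergence Exponents

### 3.1 Deterministic Graph Models

Let $\mathbf W$ be $\{0,1\}$-valued. We continue the numbering of models in [GN].

**Model II (Equal masses).** The cells are $n$ consecutive intervals of length $1/n$, and $A_{ij}=1$ when $P_i\times P_j$ meets $\mathbf W^+$.

For $\beta\in[1,2)$ and $n\geq 2$, put
$$r_\beta(n)=\begin{cases}n^{-(2-\beta)},&\beta<3/2,\\ n^{-1/2}\log n,&\beta=3/2,\\ n^{-(2-\beta)/(2\beta-2)},&\beta>3/2.\end{cases}$$

**Model III (Simple graphs with node masses).** Fix $\beta$ and an integer $N\ge2$.

1. *Bisect.* For a dyadic interval $J$ of length $1/m$, let $\kappa(J)$ be the fraction of the $m$ closed grid squares in $\overline J\times I$ that meet $\partial\mathbf W^+$. Starting from $I$, bisect each current interval $J$ as long as
$$|J|\,\kappa(J)^2>\tau:=r_\beta(N)^2/N.$$
Then cut also at the points $i/N$. Call the resulting partition $\mathcal P$.

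2. *Balance.* Let $\mathbf V$ be the average of $\mathbf W$ over the blocks of $\mathcal P\times\mathcal P$. Put $v_P=\int_{P\times I}\mathbf V(1-\mathbf V)$ and $v=\sum_Pv_P$. Cut each $P\in\mathcal P$ into $1+\lfloor Nv_P/v\rfloor$ equal intervals, with no cuts if $v=0$. These intervals are the cells.

3. *Round.* Replace the values of $\mathbf V$ between cells by the adjacency matrix of a simple graph, as in Lemma A.5.

Step 3 uses an existence theorem. If edge weights are acceptable, the explicit weighted graph $\mathbf V$ on $\mathcal P$ achieves the same rate, by the same proof.

### 3.2 Problem Formulation

A *step trajectory* is a function $\mathbf Y(u,t)=\sum_i y_i(t)\chi_{P_i}(u)$, where $(P_i)$ is any finite measurable partition of $I$ and the curves $y_i:[0,T]\to\mathbb R^F$ are arbitrary. Define
$$\mathcal E_n(\mathbf X)=\inf\{\|\mathbf X-\mathbf Y\|_T:\ \mathbf Y\text{ has at most }n\text{ cells}\},$$
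$$\mathcal E_n^{\rm unif}(\mathbf X)=\inf\{\|\mathbf X-\mathbf Y\|_T:\ \text{every cell of }\mathbf Y\text{ has measure at least }1/n\}.$$
Every $n$-node model has error at least $\mathcal E_n$, whatever its edges, labelling, initial features, architecture and weights. If its masses are equal, its error is at least $\mathcal E_n^{\rm unif}$. We address two questions.

(A) **Equal masses.** Can any graphs improve the worst-case exponent of Model II?

(B) **Arbitrary masses.** What is the best worst-case exponent when only the number of nodes is constrained?

We begin with the upper bound.

**Theorem 3.1** (proof in A.2). *Let $\mathbf W$ be a $\{0,1\}$-valued graphon with $\mathcal N(m)\le\Lambda m^\beta$ for all $m$, where $\beta\in[1,2)$. For every $n\ge2$ there is a simple $n$-node graph with node masses, whose cells are intervals, such that*
$$\|\mathbf X-\mathbf X_n\|_T\le C\,r_\beta(n)$$
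*for all networks and initial features satisfying AS0–AS2. The graph depends only on $\mathbf W,\Lambda,\beta,n$. The constant depends only on $\Lambda,\beta,L,F,K,B,T$ and on the supremum and Lipschitz constant of $\mathbf G$.*

*In particular, if $\overline{\dim}_{\rm B}(\partial\mathbf W^+)=b\in[1,2)$, then for every $\epsilon>0$ such graphs achieve the error $\mathcal O(n^{-\gamma(b)+\epsilon})$.*

A lower bound needs some condition on the network, since a network may ignore the graph.

- **AS3.** The weights do not depend on $t$, and one of the following holds.
  - (a) $\rho$ is $C^2$ near $0$ and $c:=\rho'(0)\ne0$.
  - (b) $\rho(y)=y$ for $y\ge0$ and all weights are nonnegative. In this case set $c:=1$.
- **AS4.** Put $\mathbf h_\ell(\lambda)=\sum_kH_{\ell k}\lambda^k$ and $\mathbf g=c^L\mathbf h_L\cdots\mathbf h_1$. The matrix $\mathbf g(0)$ has distinct complex eigenvalues, the vectors $\mathbf g(0)^i\mathbf e_1$ with $0\le i<F$ are linearly independent, and $\operatorname{tr}\mathbf g'(0)\ne0$.

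When $K\ge2$, AS4 holds for Lebesgue-almost every choice of weights. Indeed, each of its three conditions says that a polynomial in the weights is nonzero. All three hold when $\mathbf h_1(\lambda)=\Sigma+\lambda\,\mathrm{Id}$, with $\Sigma$ the cyclic shift matrix, and the other $\mathbf h_\ell$ are the identity. Simple examples satisfying AS3–AS4 are $\partial_t\mathbf X=\tanh(T_{\mathbf W}\mathbf X)$ and $\partial_t\mathbf X=\mathrm{ReLU}(T_{\mathbf W}\mathbf X)$.

**Theorem 3.2** (proof in A.3–A.5). *For every $b\in[1,2)$ there are a $\{0,1\}$-valued graphon $\mathbf W$ with $\overline{\dim}_{\rm B}(\partial\mathbf W^+)=b$ and a Lipschitz function $G:I\to I$ with the following property. For every $T>0$ and every network satisfying AS1, AS3 and AS4, the solution of (1) with $\mathbf G=G\mathbf e_1$ satisfies*
$$\lim_{n\to\infty}n^{1-b/2}\,\mathcal E_n^{\rm unif}(\mathbf X)=\infty,\qquad \lim_{n\to\infty}n^{\gamma(b)}\,\mathcal E_n(\mathbf X)=\infty .$$

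The first limit answers (A) in the negative. The second, together with Theorem 3.1, answers (B). The lower bounds hold at all large sizes. They also show that the loss $\epsilon$ cannot be removed from either upper bound when only the dimension is known.

Continuous depth is essential to the second limit. A single bounded scalar output is always within $\mathcal O(1/n)$ of a function with $n$ values. The obstruction comes from following the nodes through an unbounded number of times.

We next state the consequence for transfer between finite graphs.

**Corollary 3.3** (proof in A.5). *Let $\mathbf W$ be $\{0,1\}$-valued with boundary dimension $b\in[1,2)$, and assume AS0–AS2. Let $\mathbf X^{\rm II}_m$ be the Model II solution on $m$ nodes, and put $s_*=\max\{1/2,b-1\}$.*

1. *For every $\epsilon>0$, some simple graph with node masses on $\lceil m^{s_*}\rceil$ nodes reproduces $\mathbf X_m^{\rm II}$ with error $\mathcal O(m^{-(1-b/2)+\epsilon})$, using the same weights.*
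2. *In the setting of Theorem 3.2, let $0<s<s_*$. For large $m$, every step trajectory with at most $m^s$ cells is at distance at least $m^{-s\gamma(b)}$ from $\mathbf X^{\rm II}_m$. Here $s\gamma(b)<1-b/2$.*

## 4 Examples

**Rectifiable boundaries.** Block models with interval blocks, checkerboards and the circular nearest-neighbor graphon satisfy $\mathcal N(m)=\mathcal O(m)$. Theorem 3.1 gives them the rate $\mathcal O(1/n)$, which [GN] obtains for Lipschitz graphons. This order cannot be improved, as $G(u)=u$ shows already at $t=0$. Table 1 compares the exponents for several dimensions.

Table 1: Optimal worst-case exponents.

| Dimension $b$ | $1$ | $5/4$ | $3/2$ | $7/4$ |
|---|---|---|---|---|
| Equal masses | $1/2$ | $3/8$ | $1/4$ | $1/8$ |
| Arbitrary masses | $1$ | $3/4$ | $1/2$ | $1/6$ |

**The graphon of Theorem 3.2.** The graphon is a disjoint union of gadgets, one for each large integer $j$. Set
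$$h=2^{-j},\qquad d=\lceil j^{1/3}\rceil,\qquad a=j^{-3},\qquad \eta=2^{-\sqrt j},\qquad b_j=b+j^{-1/4},$$
$$(\bar p,q)=\begin{cases}(\eta,\ \eta h^{2-b_j}),&j\text{ even},\\ (\eta h^{2-b_j},\ \eta),&j\text{ odd},\end{cases}\qquad M=\lfloor(\bar p/h)^{1/d}\rfloor,\qquad p=M^dh .$$
We show the dependence on $j$ only when needed. For large $j$ we have $\eta h^{2-b_j}\ge 2^{j^{3/4}-\sqrt j}h\ge2^dh$. We can therefore fix $j_0=j_0(b)$ such that, for all $j\ge j_0$, we have $b_j<2$ and
$$\begin{gathered}2\le M\le2^{j^{2/3}},\qquad 2^{-d}\bar p\le p\le\bar p,\qquad h\le p,q\le\eta\le a/2,\\ pq\le\eta^2h^{2-b_j},\qquad d^2a+p<1/(2j^2).\end{gathered}\tag{2}$$

Gadget $j$ occupies $J_j=[1/j,\ 1/j+1/(2j^2))$. Inside $J_j$, place disjoint intervals $Q_1,\dots,Q_d$ and $R$ with $|Q_k|=ka$ and $|R|=p$. Divide $R$ into intervals $R_x$ of length $h$, indexed by the words $x\in[M]^d$. There are two kinds of edges.

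- Each $Q_k$ is a clique, so $\mathbf W=1$ on $Q_k\times Q_k$.
- Each $R_x$ is joined, for every $k$, to the initial subinterval of $Q_k$ of length $x_kq/M$.

Set $\mathbf W=0$ elsewhere. By (2), each $J_j$ also contains *isolated* points, meaning points with no neighbors.

Let $G=\eta_j$ on $J_j$. Interpolate linearly in the gaps, set $G(0)=0$, and keep $G$ constant to the right of $J_{j_0}$. The slope between $J_j$ and $J_{j-1}$ is at most $2j^2\eta_{j-1}$, so $G$ is Lipschitz.

Informally, the cliques evolve at different speeds, so the trajectory of a point of $R_x$ reveals the whole word $x$. A model that cannot separate the words then has error about $q\sqrt p$. The dimension constraint $pq\approx h^{2-b}$ and the word count $p/h\approx n$ turn this into $n^{b-2}p^{3/2-b}$. Thus the worst gadget has $p$ as large as possible when $b<3/2$, and as small as possible when $b>3/2$. These are the even and odd gadgets.

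## Conclusion and Future Work

For $\{0,1\}$-valued graphons with boundary dimension $b\in[1,2)$, the worst-case convergence exponent of convolutional GNDEs is $1-b/2$ with equal masses and $\gamma(b)$ with arbitrary masses. Edge weights improve neither exponent.

The lower bounds are asymptotic and concern step trajectories. Particular graphons can converge faster. We do not know whether the logarithm in $r_{3/2}$ is necessary. It would also be useful to construct the adaptive graphs from a single observed network, without access to $\mathbf W$.

## References

- [GN] *Graphon Neural Differential Equations and Transferabilty of Graph Neural Differential Equations.* Manuscript.
- M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*, 1967.
- D. Conlon and J. Fox. Bounds for graph regularity and removal lemmas. *Geom. Funct. Anal.*, 2012.
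- S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions.* Springer, 2000.
- D. Kaliuzhnyi-Verbovetskyi and G. S. Medvedev. Sparse Monte Carlo method for nonlocal diffusion problems. *SIAM J. Numer. Anal.*, 2022. arXiv:1905.10844.
- R. Kyng, K. Luh and Z. Song. Four deviations suffice for rank 1 matrices. *Adv. Math.*, 2020. arXiv:1901.06731.
- L. Lovász. *Large Networks and Graph Limits.* AMS, 2012.
- L. Lovász and B. Szegedy. Regularity partitions and the topology of graphons. arXiv:1002.4377, 2010.
- G. S. Medvedev. The nonlinear heat equation on dense graphs and graph limits. *SIAM J. Math. Anal.*, 2014. arXiv:1302.5804.
- G. S. Medvedev. Interacting dynamical systems on networks and fractals: discrete and continuous models, mean-field limit, and convergence rates. arXiv:2601.23175, 2026.
- M. Poli, S. Massaroli, J. Park, A. Yamashita, H. Asama and J. Park. Graph neural ordinary differential equations. arXiv:1911.07532, 2019.
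- M. Yan, C. Kulick and S. Tang. On the convergence and size transferability of continuous-depth graph neural networks. arXiv:2510.03923, 2025.
- M. Yan, Z. Wang and S. Tang. Zero-shot size transfer for neural ODEs on sparse random graphs: graphon limits and adjoint convergence. arXiv:2606.26662, 2026.

## A Supplemental Materials

### A.1 Stability in Admissible Norms

Let $J\subseteq I$ be an interval with $\mathbf W=0$ on $J\times(I\setminus J)$, so that (1) restricts to $J$. Call a norm $\|\cdot\|_*$ on bounded Borel functions on $J$ *admissible* if it is equivalent to the supremum norm and
$$\|T_{\mathbf W}f\|_*\le\|f\|_*,\qquad\|\rho\circ f\|_*\le\|f\|_* .$$
For vector-valued functions, take the maximum over components. Put $\Gamma=FKB$. The constants below do not depend on the choice of admissible norm.

**Lemma A.1.** *Under AS0–AS1, every admissible norm satisfies $\|\mathbf Z_\ell\|_*\le\Gamma^\ell\|\mathbf Z_0\|_*$. The same bound holds for the argument of $\rho$ in layer $\ell$. Moreover, $\|\mathbf X(\cdot,t)\|_*\le e^{\Gamma^LT}\|\mathbf G\|_*$.*

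*Proof.* Each component of the argument of $\rho$ is a sum of $FK$ terms of norm at most $B\|\mathbf Z_{\ell-1}\|_*$. This gives the layer bounds. By equivalence of norms, the integral form of (1) holds in $\|\cdot\|_*$. Grönwall's inequality gives the last claim. ∎

**Lemma A.2.** *Assume AS0–AS1. Let $\|\cdot\|_*$ be admissible on $I$, and let $\mathbf U$ be a graphon with $\|(T_{\mathbf W}-T_{\mathbf U})f\|_2\le\zeta\|f\|_*$ for all bounded $f$. Every solution $\mathbf Y$ of the Graphon-NDE on $\mathbf U$ with the same weights satisfies*
$$\|\mathbf X-\mathbf Y\|_T\le C\big(\zeta\|\mathbf G\|_*+\|\mathbf G-\mathbf Y(\cdot,0)\|_2\big),\qquad C=C(L,F,K,B,T).$$

*Proof.* The operator $T_{\mathbf U}$ is a contraction on $L^2$, and
$$T_{\mathbf W}^k-T_{\mathbf U}^k=\sum_{i<k}T_{\mathbf U}^{k-1-i}(T_{\mathbf W}-T_{\mathbf U})T_{\mathbf W}^i .$$
Hence $\|(T_{\mathbf W}^k-T_{\mathbf U}^k)f\|_2\le k\zeta\|f\|_*$.

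Fix $t$, and let $\mathbf Z_\ell$ be the layers on $\mathbf W$ with input $\mathbf X(\cdot,t)$. Let $\delta_\ell$ be the largest componentwise $L^2$ distance between $\mathbf Z_\ell$ and the corresponding layer on $\mathbf U$ with input $\mathbf Y(\cdot,t)$. Then
$$\delta_\ell\le\Gamma\big(\delta_{\ell-1}+K\zeta\|\mathbf Z_{\ell-1}\|_*\big).$$
By Lemma A.1, $\delta_L\le C(\delta_0+\zeta\|\mathbf G\|_*)$. Integrate in time and apply Grönwall's inequality. ∎

For Model II on $m$ nodes, we may take the supremum norm and $\zeta=\|\mathbf W-\mathbf U\|_2\le\sqrt{\mathcal N(m)}/m$. This recovers the bound of [GN] under AS0–AS2: if the boundary dimension is $b\in[1,2)$, then
$$\|\mathbf X-\mathbf X_m^{\rm II}\|_T\le C_\epsilon\, m^{-(1-b/2)+\epsilon}.\tag{3}$$

### A.2 Proof of Theorem 3.1

For a set $P$ and a partition $\mathcal P$, define
$$\omega(P)=\sup_{u,u'\in P}\|\mathbf W(u,\cdot)-\mathbf W(u',\cdot)\|_{1},\qquad \omega(\mathcal P)^2=\sum_{P\in\mathcal P}|P|\,\omega(P)^2 .$$
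Refining $\mathcal P$ does not increase $\omega(\mathcal P)$.

**Lemma A.3.** *If $\mathcal N(m)\le\Lambda m^\beta$ for all $m$, Step 1 of Model III produces at most $CN$ intervals, and $\omega(\mathcal P)\le Cr_\beta(N)$. Here $C=C(\Lambda,\beta)$.*

*Proof.* A closed square that misses $\partial\mathbf W^+$ is connected, so $\mathbf W$ is constant on it. Therefore $\omega(J)\le\kappa(J)$ for every dyadic $J$.

Over the dyadic intervals of length $1/m$, we have $\sum_J\kappa(J)\le\Lambda m^{\beta-1}$. Such an interval is bisected only if $\kappa(J)>\sqrt{\tau m}$. The number of bisections at this level is therefore at most
$$\min\{m,\ \Lambda\tau^{-1/2}m^{\beta-3/2}\},$$
and it is zero when $m\ge1/\tau$. We sum over powers of two $m$.

- If $\beta<3/2$, then $\tau^{-1/2}=N^{5/2-\beta}$. Levels $m\le N$ contribute at most $2N$. The others contribute at most $CN^{5/2-\beta}N^{\beta-3/2}=CN$.
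- If $\beta=3/2$, there are $\mathcal O(\log N)$ levels, each contributing at most $\Lambda N/\log N$.
- If $\beta>3/2$, then $\tau=N^{-1/(\beta-1)}$. The sum is at most $C\tau^{-1/2}\tau^{3/2-\beta}=CN$.

So bisection stops with at most $CN$ intervals, each satisfying $|J|\omega(J)^2\le\tau$. Summing gives the bound $CN\tau=Cr_\beta(N)^2$. The final cuts refine the partition and add at most $N$ intervals. ∎

**Lemma A.4** (Kyng, Luh & Song, 2020, Theorem 1.4). *Let $\xi_i$ be finitely many independent real random variables with finite support, and let $z_i\in\mathbb C^m$. Put $\sigma^2=\|\sum_i\operatorname{Var}(\xi_i)(z_iz_i^*)^2\|$. There are values $\alpha_i$ in the supports of the $\xi_i$ such that $\|\sum_i(\alpha_i-\mathbb E\xi_i)z_iz_i^*\|\le4\sigma$ in operator norm.*

A rounding error of order $N^{-1/2}$ would spoil the rate when $\beta<3/2$. Step 2 avoids this by spreading the variance evenly over the nodes.

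**Lemma A.5.** *Step 2 adds at most $N$ intervals. On the resulting cells there is a simple graph whose graphon $\mathbf U$ satisfies*
$$\|T_{\mathbf U}-T_{\mathbf V}\|_{L^2\to L^2}\le16\sqrt{\omega(\mathcal P)/N}+1/N .$$

*Proof.* The count follows from $\sum_P\lfloor Nv_P/v\rfloor\le N$.

Since $\mathbf W$ is $\{0,1\}$-valued, $\|\mathbf W-\mathbf V\|_1=2v$. Averaging $\mathbf W$ over $\mathcal P$ in one variable changes it in $L^1$ by at most $\sum_P|P|\omega(P)\le\omega(\mathcal P)$. By symmetry the same holds for the other variable. Averaging is an $L^1$ contraction, so $\|\mathbf W-\mathbf V\|_1\le2\omega(\mathcal P)$. Thus $v\le\omega(\mathcal P)$.

Let the new cells be $P_i$, with masses $\mu_i\le1/N$, and let $w_{ij}$ be the value of $\mathbf V$ on $P_i\times P_j$. Step 2 ensures
$$\mu_i\sum_j\mu_jw_{ij}(1-w_{ij})\le v/N\qquad\text{for all }i.\tag{4}$$
For $i<j$, let $\xi_{ij}$ be independent Bernoulli variables with means $w_{ij}$, and put $z_{ij}=(\mu_i\mu_j)^{1/4}(\mathbf e_i+\mathbf e_j)$. Then
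$$(z_{ij}z_{ij}^\top)^2=2\mu_i\mu_j(\mathbf e_i+\mathbf e_j)(\mathbf e_i+\mathbf e_j)^\top\preceq4\mu_i\mu_j(\mathbf e_i\mathbf e_i^\top+\mathbf e_j\mathbf e_j^\top).$$
By (4), $\sigma^2\le4v/N$. Lemma A.4 gives $A_{ij}\in\{0,1\}$ such that $E=\sum_{i<j}(A_{ij}-w_{ij})z_{ij}z_{ij}^\top$ has norm at most $8\sqrt{v/N}$. Set $A_{ji}=A_{ij}$ and $A_{ii}=0$.

In the orthonormal system $\chi_{P_i}/\sqrt{\mu_i}$, the operator $T_{\mathbf U}-T_{\mathbf V}$ has matrix
$$E-\operatorname{diag}(E)-\operatorname{diag}(\mu_iw_{ii}),$$
and it vanishes on the orthogonal complement. Its norm is at most $2\|E\|+1/N$. ∎

*Proof of Theorem 3.1.* Model III has at most $C_1N$ nodes, where $C_1=C_1(\Lambda,\beta)$. Take $N=\lfloor n/C_1\rfloor$. We may assume $N\ge2$, since bounded $n$ is absorbed in the constant. To reach exactly $n$ nodes, split cells into nonadjacent twins. This does not change $\mathbf U$.

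By Lemma A.3, we can choose $\varepsilon=C_2r_\beta(N)$ with $\varepsilon\geq\max\{\omega(\mathcal P),1/N\}$. Let $\Pi$ be averaging over $\mathcal P$, and define
$$\|f\|_*=\max\{\|f\|_\infty,\ \varepsilon^{-1}\|f-\Pi f\|_2\}.$$
The oscillation of $T_{\mathbf W}f$ on $P$ is at most $\omega(P)\|f\|_\infty$, so
$$\|(1-\Pi)T_{\mathbf W}f\|_2\le\varepsilon\|f\|_\infty .$$
Since $\rho\circ\Pi f$ is constant on each $P$,
$$\|(1-\Pi)(\rho\circ f)\|_2\le\|\rho\circ f-\rho\circ\Pi f\|_2\le\|f-\Pi f\|_2 .$$
Hence $\|\cdot\|_*$ is admissible. Using $T_{\mathbf V}=\Pi T_{\mathbf W}\Pi$, write
$$T_{\mathbf W}-T_{\mathbf U}=(1-\Pi)T_{\mathbf W}+\Pi T_{\mathbf W}(1-\Pi)+(T_{\mathbf V}-T_{\mathbf U}).$$
By Lemma A.5, the hypothesis of Lemma A.2 holds with $\zeta=\varepsilon+\varepsilon+17\varepsilon$. All intervals have length at most $1/N\le\varepsilon$, so AS2 gives $\|\mathbf G\|_*\le C$ and $\|\mathbf G-\mathbf X_n(\cdot,0)\|_2\le C\varepsilon$. Thus $\|\mathbf X-\mathbf X_n\|_T\le C\varepsilon\le Cr_\beta(n)$.

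For the last assertion, take $\beta$ slightly larger than $b$ and use the continuity of $\gamma$. ∎

### A.3 Box Counting for the Example

From now on, $\mathbf W$ and $G$ are those of Section 4.

**Lemma A.6.** $\overline{\dim}_{\rm B}(\partial\mathbf W^+)\le b$.

*Proof.* Fix $\beta\in(b,2)$ and a mesh size $\delta=1/m$. Constants may depend on $b$ and $\beta$.

The gadgets with $j>\delta^{-1/2}$ lie in $[0,2\sqrt\delta]^2$, which meets $\mathcal O(1/\delta)$ squares. The finitely many gadgets with $b_j>\beta$ have polygonal boundaries and contribute $\mathcal O(1/\delta)$ squares. Consider any other gadget.

Its cliques contribute $\mathcal O(d^2a/\delta+d)$ squares. The rest of its support consists of $2d$ pieces, each contained in a $p\times q$ or $q\times p$ rectangle. By (2), $pq\le\eta h^{2-\beta}$.

If $\delta\ge h$, the number of squares meeting such a rectangle is at most
$$(p/\delta+2)(q/\delta+2)\le5\eta\delta^{-\beta}+4 .$$

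If $\delta<h$, we use that the boundary of a piece lies on $M^d+1$ segments of length $q$ and $M+1$ segments of length $p$. Since $p,q\ge h$, these meet $\mathcal O((M^dq+Mp)/\delta)$ squares. Now
$$M^dq=pq/h\le\eta h^{1-\beta}\le\eta\delta^{1-\beta},\qquad Mp\le\eta\, 2^{j^{3/4}}=\eta h^{b-b_j}\le\eta\delta^{1-\beta}.$$

In either case, a piece contributes $\mathcal O(\eta\delta^{-\beta}+1)$ squares. The series $\sum_jd_j^2a_j$ and $\sum_jd_j\eta_j$ converge, and $\sum_{j\le\delta^{-1/2}}d_j=\mathcal O(\delta^{-2/3})$. Therefore $\mathcal N(m)=\mathcal O(m^\beta)$. ∎

### A.4 Separation of Trajectories

Fix $T>0$ and a network satisfying AS1, AS3 and AS4. Constants, and the meaning of "large $j$", may depend on these and on $b$, but on nothing else. For gadget $j$, put
$$D=Fd,\qquad t_i=iT/D\quad(0\le i\le D),\qquad\Delta=\eta^2q/M .$$
Define the entire function
$$\psi_t(\lambda)=\lambda^{-1}\big(e^{t\mathbf g(\lambda)}-e^{t\mathbf g(0)}\big)\mathbf e_1 .$$
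We first show that the $d$ cliques produce quantitatively independent signals.

**Lemma A.7.** *For large $j$ and all $z\in\mathbb R^d$,*
$$\max_{0\le i\le D}\Big|\sum_{k=1}^dz_k\psi_{t_i}(ka)\Big|\ge\sqrt\eta\,\|z\|_1 .$$

*Proof.* By AS4, the eigenvalues $\theta_1(\lambda),\dots,\theta_F(\lambda)$ of $\mathbf g(\lambda)$ are analytic near $0$ and distinct at $0$. Their derivatives at $0$ sum to $\operatorname{tr}\mathbf g'(0)\neq0$, so we may assume $\theta_1'(0)\ne0$. Hence there is $c_0>0$ such that
$$|\theta_1(\lambda)-\theta_f(\lambda')|\ge c_0|\lambda-\lambda'|\tag{5}$$
for all $f\in[F]$ and all $\lambda,\lambda'$ near $0$.

Let $y(\lambda)$ be a continuous choice of unit left (row) eigenvector for $\theta_1(\lambda)$. If $y(0)\mathbf e_1$ were zero, then $y(0)$ would annihilate every $\mathbf g(0)^i\mathbf e_1$, contrary to AS4. So $|y(\lambda)\mathbf e_1|\ge c_1>0$ near $0$. Since $da\to0$, these estimates hold on $[0,da]$ for large $j$.

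Put $s=T/D$ and $E_l=e^{s\mathbf g(la)}$ for $0\le l\le d$. The vectors in the statement are
$$v_i=\sum_{l=0}^d\alpha_lE_l^i\mathbf e_1,\qquad\text{where }\alpha_l=\frac{z_l}{la}\ \ (l\geq1),\quad\alpha_0=-\sum_{l\ge1}\alpha_l .$$
Choose $k\geq 1$ with $|z_k|\ge\|z\|_1/d$. Since $ka\le1$, we have $|\alpha_k|\ge|z_k|$.

Let $\pi(w)=\sum_{i=0}^D\pi_iw^i$ be the product of the characteristic polynomials of the $d$ matrices $E_l$ with $l\ne k$. By the Cayley–Hamilton theorem, $\pi(E_l)=0$ for $l\ne k$. Therefore
$$y(ka)\sum_i\pi_iv_i=\alpha_k\,\pi\big(e^{s\theta_1(ka)}\big)\,y(ka)\mathbf e_1 .$$
Since $s\to0$, all roots of $\pi$ have modulus at most $2$ for large $j$. Thus $\sum_i|\pi_i|\le3^D$. Also $|e^w-e^{w'}|\ge|w-w'|/2$ for $w,w'$ near $0$. By (5), each root of $\pi$ is then at distance at least $c_0sa/2$ from $e^{s\theta_1(ka)}$. We conclude that
$$\max_i|v_i|\ge\frac{c_1}{d}\Big(\frac{c_0Ta}{6D}\Big)^D\|z\|_1\ge2^{-Cj^{1/3}\log j}\|z\|_1 .$$
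For large $j$, the last factor exceeds $\sqrt\eta=2^{-\sqrt j/2}$. ∎

The next lemma separates the trajectory of each word from every other trajectory in the graphon. Two words have very similar neighborhoods, so the nonlinear error must be bounded relative to the distance between those neighborhoods.

**Lemma A.8.** *For large $j$, every $x\in[M]^d$, every $u\in R_x$ and every $u'\in I\setminus R_x$,*
$$\max_{0\le i\le D}|\mathbf X(u,t_i)-\mathbf X(u',t_i)|\ge\Delta .$$

*Proof.* In Steps 1–3 we assume $u'\in J_j$ and work on $J_j$.

*Step 1: the two neighborhoods.* Put
$$z_k=\int_{Q_k}\big(\mathbf W(u,v)-\mathbf W(u',v)\big)dv,\qquad \nu'=\int_R\mathbf W(u',v)\,dv,$$
and let $\nu=\|\mathbf W(u,\cdot)-\mathbf W(u',\cdot)\|_1$. Within each $Q_k$, all neighborhoods are initial subintervals, so they are nested. Also $u$ has no neighbors in $R$. Hence $\nu=\|z\|_1+\nu'$.

If $u'$ lies in no clique, it belongs to another word or is isolated. Then $\nu'=0$ and $\|z\|_1\ge q/M$. If $u'\in Q_k$, then $|z_k|\ge ka-q\ge a/2$ and $\nu'\le p\le\eta$. In all cases,
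$$\|z\|_1\ge q/M,\qquad\nu'\le(2\eta/a)\|z\|_1,\qquad\nu\le2\|z\|_1 .\tag{6}$$

*Step 2: linearization.* The norm
$$\|f\|_*=\max\Big\{\sup_{J_j}|f|,\ \frac{|f(u)-f(u')|}{\nu}\Big\}$$
is admissible, because $|T_{\mathbf W}f(u)-T_{\mathbf W}f(u')|\le\nu\sup_{J_j}|f|$ and AS1 holds. We have $\|\mathbf G\|_*=\eta$. Let $\mathbf Y(\cdot,t)=e^{t\mathbf g(T_{\mathbf W})}\mathbf G$. We claim that
$$\|\mathbf X(\cdot,t)-\mathbf Y(\cdot,t)\|_*\le C\eta^2\qquad(0\le t\le T).\tag{7}$$

Under AS3(b), $\mathbf Y$ and all its layers are nonnegative. It therefore solves (1), and $\mathbf X=\mathbf Y$.

Under AS3(a), the function $\varrho(y)=\rho(y)-cy$ satisfies $\varrho(0)=0$ and
$$|\varrho(y)-\varrho(y')|\le C\max\{|y|,|y'|\}\,|y-y'|$$
near $0$. Hence $\|\varrho\circ f\|_*\le C\|f\|_*^2$ whenever $\|f\|_*$ is small. By Lemma A.1, every argument of $\rho$ along the solution has norm at most $C\eta$. Expanding layer by layer gives
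$$\|\partial_t\mathbf X-\mathbf g(T_{\mathbf W})\mathbf X\|_*\le C\eta^2 .$$
The operator $\mathbf g(T_{\mathbf W})$ has norm at most $C$ for $\|\cdot\|_*$, so Duhamel's formula gives (7).

*Step 3: the linear solution.* Write $\psi_t(\lambda)=\sum_{i\geq0}\varphi_i(t)\lambda^i$. Cauchy's estimate on $|\lambda|=2$ gives $|\varphi_i(t)|\le C2^{-i}$ for $0\le t\le T$. Substituting the contraction $T_{\mathbf W}$ for $\lambda$ yields
$$\mathbf Y(\cdot,t)=\eta\,e^{t\mathbf g(0)}\mathbf e_1+\eta\,T_{\mathbf W}\Psi_t,\qquad\Psi_t=\sum_i\varphi_i(t)\,T_{\mathbf W}^i1,$$
with $|\Psi_t|\le C$ everywhere on $J_j$.

Let $T_0$ be the operator of the cliques alone. As an operator for the supremum norm, $T_{\mathbf W}-T_0$ has norm at most $\max\{p,dq\}\le d\eta$. Hence $|T_{\mathbf W}^i1-T_0^i1|\le i\,d\eta$. On $Q_k$ we have $T_0^i1=(ka)^i$, and therefore
$$|\Psi_t-\psi_t(ka)|\le Cd\eta\quad\text{on }Q_k .$$
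Integrate $\Psi_t$ against $\mathbf W(u,\cdot)-\mathbf W(u',\cdot)$, and use (7), (6) and $d\le1/a$. This gives
$$\Big|\mathbf X(u,t)-\mathbf X(u',t)-\eta\sum_kz_k\psi_t(ka)\Big|\le C\eta\big(d\eta\|z\|_1+\nu'+\eta\nu\big)\le\frac{C\eta^2}{a}\|z\|_1 .$$
Since $\sqrt\eta/a\to0$, Lemma A.7 and (6) imply, for large $j$,
$$\max_i|\mathbf X(u,t_i)-\mathbf X(u',t_i)|\ge\tfrac12\eta^{3/2}\|z\|_1\ge\frac{\Delta}{2\sqrt\eta}.\tag{8}$$
This proves the lemma for $u'\in J_j$.

*Step 4: points outside $J_j$.* If $|G(u')-\eta|\ge\Delta$, use the time $t_0=0$. This covers every other $J_{j'}$, because $|\eta_{j'}-\eta_j|\ge\eta_j/(C\sqrt j)\geq\Delta$ for large $j$.

Otherwise $u'$ is isolated and $|G(u')-\eta|<\Delta$. Choose an isolated point $u''\in J_j$. At an isolated point, every term containing a positive power of $T_{\mathbf W}$ vanishes. So $u'$ and $u''$ follow the same Lipschitz ODE in $\mathbb R^F$, and their states stay within $C\Delta$ of each other. By (8) for $u''$, the required maximum is at least $\Delta/(2\sqrt\eta)-C\Delta\ge\Delta$. ∎

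### A.5 Proofs of Theorem 3.2 and Corollary 3.3

**Lemma A.9.** *Let $j$ be large. Suppose that a step trajectory $\mathbf Y$ has at most $M^d/2$ cells, or that all its cells have measure at least $2h$. Then*
$$\|\mathbf X-\mathbf Y\|_T\ge\begin{cases}2^{j^{3/4}/4}\,h^{2-b},&j\text{ even},\\ 2^{j^{3/4}/4}\,h^{1-b/2},&j\text{ odd}.\end{cases}$$

*Proof.* Call $u$ *good* if $\max_i|\mathbf X(u,t_i)-\mathbf Y(u,t_i)|<\Delta/2$, and *bad* otherwise. By Lemma A.8, if a cell contains a good point of $R_x$, then all its points outside $R_x$ are bad.

We claim that the bad set has measure at least $p/2$. This is clear if at least half of the intervals $R_x$ contain no good point. Otherwise, for more than $M^d/2$ words $x$, we can choose a cell $P_x$ containing a good point of $R_x$. These cells are distinct, which is impossible under the first hypothesis. Under the second, the sets $P_x\setminus R_x$ are disjoint, bad, and of measure at least $h$ each. The claim follows.

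Summing the squared errors over the times $t_i$ gives
$$(D+1)\|\mathbf X-\mathbf Y\|_T^2\ge\frac{\Delta^2}{4}\cdot\frac p2 .$$
By (2), it follows that $\|\mathbf X-\mathbf Y\|_T\ge2^{-Cj^{2/3}}q\sqrt{\bar p}$. Finally,
$$q\sqrt{\bar p}=\begin{cases}\eta^{3/2}\,2^{j^{3/4}}h^{2-b},&j\text{ even},\\ \eta^{3/2}\,2^{j^{3/4}/2}h^{1-b/2},&j\text{ odd},\end{cases}$$
and $j^{3/4}$ dominates both $j^{2/3}$ and $\sqrt j$. ∎

*Proof of Theorem 3.2.* Let $n$ be large. We apply Lemma A.9 with three choices of $j$, each tending to infinity with $n$.

*Equal masses.* Take the least odd $j$ with $2h\le1/n$. Then $h\ge1/(8n)$, so
$$\mathcal E_n^{\rm unif}(\mathbf X)\ge2^{j^{3/4}/4}(8n)^{-(1-b/2)} .$$

*Arbitrary masses, $b\le3/2$.* For large even $j$, (2) gives $M^d\ge2^{-d}\eta/h\ge2^{j-2\sqrt j}$. Take the least even $j$ with $2^{j-2\sqrt j}\ge2n$. Minimality gives $h\ge2^{-2\sqrt j}/(8n)$, so
$$\mathcal E_n(\mathbf X)\ge2^{j^{3/4}/4-2\sqrt j}(8n)^{-(2-b)} .$$

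*Arbitrary masses, $b>3/2$.* For large odd $j$, (2) gives $M^d\ge2^{-d}\eta\,2^{j^{3/4}}h^{1-b}\ge h^{1-b}$. Take the least odd $j$ with $h^{1-b}\ge2n$. Then $h\ge(2n)^{-1/(b-1)}/4$, so
$$\mathcal E_n(\mathbf X)\ge\tfrac12\,2^{j^{3/4}/4}(2n)^{-(2-b)/(2b-2)} .$$

These inequalities prove both limits.

It remains to show that the dimension is exactly $b$. It is at most $b$ by Lemma A.6. It is at least $1$ because the boundary contains a segment. If it were smaller than $b$, Theorem 3.1 would apply with some $\beta\in[1,b)$. Since $\gamma$ is strictly decreasing, this would give $n^{\gamma(b)}\mathcal E_n(\mathbf X)\to0$ for the network $\partial_t\mathbf X=T_{\mathbf W}\mathbf X$. That contradicts the second limit. ∎

*Proof of Corollary 3.3.* Note that $s_*\gamma(b)=1-b/2$. Part 1 follows from Theorem 3.1, (3) and the triangle inequality.

For part 2, Theorem 3.2 gives $\mathcal E_{\lfloor m^s\rfloor}(\mathbf X)\ge2m^{-s\gamma(b)}$ for large $m$. Since $s\gamma(b)<1-b/2$, (3) gives $\|\mathbf X-\mathbf X_m^{\rm II}\|_T\le m^{-s\gamma(b)}$ for large $m$. The triangle inequality completes the proof. ∎
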